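# Competing objectives in random combinatorial auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sparse random auction with $N$ single-minded bidders and one copy of each item, and additive objectives that are fixed before the items in the bundles are drawn. The attainable values of finitely many such objectives are shown to fill a deterministic convex set as $N\to\infty$. This holds at every density, whether or not replica symmetry is broken. For as many as $e^{o(N)}$ bounded objectives, every lottery over allocations is matched within $o(N)$ by a single allocation. In the ensemble of Galla et al., the fraction of winners is a continuous function of a real bonus for winning exactly when the price distribution has no atoms. For their linear prices it jumps at every nonnegative rational bonus.

---

The seller in a combinatorial auction [1] often cares about more than revenue. A regulator may also want many winners, or a fair share for each of several groups. Galla et al. [2] treated such an auction as a lattice gas on a sparse random graph, with an inverse temperature $\beta$ conjugate to the revenue $R$ and a chemical potential $\mu$ conjugate to the number $N_s$ of winners. They proposed reaching compromises by sending both parameters to infinity at a fixed ratio, and expected the outcome to vary continuously with that ratio. Their calculations use the replica symmetric cavity method, which fails once conflicts are dense.

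Weighted sums of objectives see only the convex hull of the attainable outcomes, that is, the expected outcomes of lotteries. The proposal therefore raises two questions: whether the attainable set is convex, and whether the optimum moves along its boundary without jumps.

Neither property is automatic. In a short-range model two phases can share the volume, but on a random graph their interface is extensive, and nonconcave entropies occur [3]. Shapley–Folkman convexification [4] needs few resource constraints, whereas here their number is proportional to $N$. Bundles of at most two items give matchings, to which the Heilmann–Lieb theorem [5] and dependent rounding [6] apply. For larger bundles convexity fails on some instances of bounded degree, as shown below, and rounding results such as [7] allow items to be oversold.

This Letter answers both questions for random auctions, with no assumption about replica symmetry. The objectives may depend on prices and bundle sizes, but not on who conflicts with whom. Theorem 1 proves convexity and the equivalence of ensembles. Theorem 2 shows that for atomless prices, quotas can be met optimally by fixed bonuses. Theorem 3 removes the need for lotteries even with subexponentially many objectives. Theorem 4 shows that continuous tuning fails for the linear prices for which it was proposed.

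Earlier work on random packing mostly concerns one objective, treated by correlation decay [8] or the cavity method [9]. The first step here belongs to the interpolation method [10,11]. Its closest precedent is due to Salez [12], who proved that limits such as the independence ratio are concave in the degree distribution. Interpolation has also been used for cuts with a cardinality constraint [13]. Variational formulas are known for the hard-core model on random regular graphs [14] and for diluted spin glasses such as $K$-SAT [15]. They are not used here.

**The Model —** There are $N$ bidders and $M$ items. Bidder $i$ makes $\ell_i$ *requests*, and item $a$ has $k_a$ *places*. Requests are joined to places by a uniformly random matching of maximum size. An *allocation* is a vector $x\in\{0,1\}^N$ of winners such that all requests of winners are matched and no two of them lead to the same item.

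Throughout, $M/N\to\alpha\in(0,\infty)$, and the empirical laws of the $\ell_i$ and of the $k_a$ converge together with their means. The limiting means satisfy $0<\bar\ell=\alpha\bar k<\infty$. The limiting law of $k_a$ is $(q_k)$.

Bidders carry *marks*, such as an offer $\nu_i$ or a group. Marks may depend on the degrees, but are fixed before the matching is drawn. Except in Theorem 3, the joint empirical law of sizes and marks is assumed to converge together with its first absolute moments. Independent, identically distributed marks are covered by conditioning. "With high probability" is abbreviated w.h.p.

In the *Poisson ensemble* of [2], each bidder wants each item independently with probability $z/M$. Write $\lambda=z/\alpha$. To obtain this ensemble, give each bidder–item pair a Poisson number of links with mean $z/(M-z)$. Given the degrees, this is the model above. Now condition on no pair being linked twice. That event has limiting probability $e^{-z^2/(2\alpha)}>0$, so all w.h.p. statements transfer.

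For real scores $g_i$, define
$$
Z=\sum_x e^{g\cdot x},\qquad F=\ln Z,\qquad W=\max_x\, g\cdot x, \tag{1}
$$
where $x$ runs over allocations. The lattice gas of [2] has $g_i=\mu+\beta\nu_i$. Always $W\le F\le W+N\ln2$.

Suppose $|g_i|\le B$. A winner can always be dropped, so deleting one bidder changes $F$ by at most $\ln(1+e^B)$. This has two consequences.

**(P1)** A transposition in the matching changes $F$ and $W$ by $O(1)$. By Azuma's inequality, deviations of $\varepsilon N$ from their means have exponentially small probability. The same holds for independent bounded random scores.

**(P2)** Adding a request or a place changes $\mathbb EF$ by $O(1)$. Indeed, a new place takes a uniform unmatched request if there is one. Otherwise, with the appropriate probability, it takes over a uniform matched request. The matching remains uniform, and new requests are treated symmetrically. Also, changing the scores changes $F$ by at most $\sum_i|g_i-g_i'|$.

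Thus one may truncate and round the scores, truncate the degrees and readjust $\alpha$, at an arbitrarily small cost per bidder. In particular, two sequences of data with the same limiting laws have the same $\mathbb EF$ up to $o(N)$.

**The interpolation approach —** The basic inequality says that merging two markets does not lower their free energy per bidder.

**Lemma 1.** *The variables $F/N$ and $W/N$ converge in probability and in mean to constants $\phi(p)$ and $w(p)$. These depend only on $(q_k)$ and the limiting law $p$ of $(\ell,g)$. If $p_1,p_2$ have the same $\ell$-marginal, then*
$$
\phi\Big(\frac{p_1+p_2}{2}\Big)\ge\frac{\phi(p_1)+\phi(p_2)}2, \tag{2}
$$
*and the same holds for $w$.*

*Proof.* By (P2), assume that sizes, degrees and scores take finitely many values, with $|g_i|\le B$. Fix $\delta\in(0,1)$ and a large $n$. Take an even number $J$ of blocks of $n$ bidders. Half are copies of an $n$-bidder population approximating $p_1$, and half are copies of one approximating $p_2$.

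Put $m=(1-\delta)\alpha n$. For $\rho\in[0,1]$ and each degree $k$, create independently:

- for each block $j$, a Poisson number of *local* items, with mean $(1-\rho)mq_k$, whose places all have label $j$;
- a Poisson number of *global* items, with mean $\rho Jmq_k$, whose places have independent uniform labels in $\{1,\dots,J\}$.

Join the requests of block $j$ to the places labelled $j$ by a uniform maximum matching. Let $f(\rho)=\mathbb EF$.

For an unmatched request $v$, let $1+\omega_v$ be the factor by which $Z$ grows when $v$ is given a private item. Then $0\le\omega_v\le e^B$. A new item attached to distinct unmatched requests $v_1,\dots,v_k$ multiplies $Z$ by exactly $1+\sum_i\omega_{v_i}$, because an allocation uses at most one of them. The increment of $F$ is therefore
$$
\ln\Big(1+\sum_{i=1}^k\omega_{v_i}\Big)=\int_0^\infty\Big(1-\prod_{i=1}^k e^{-\sigma\omega_{v_i}}\Big)\frac{e^{-\sigma}}{\sigma}\,d\sigma. \tag{3}
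$$

The number of places labelled $j$ has mean $(1-\delta)\bar\ell n$ and variance $O(n)$. Except with probability $O(1/n)$, block $j$ thus has at least $\delta\bar\ell n/2$ unmatched requests. Constants in $O(1/n)$ may depend on $\delta$, but not on $J$ or $\rho$.

If all blocks touched by a new item have this property, its places take uniform unmatched requests. Sampling these with replacement changes the mean of (3) by $O(1/n)$. In the remaining case, both (3) and the true mean increment are bounded, the latter by (P2).

Let $A_j(\sigma)$ be the average of $e^{-\sigma\omega_v}$ over the unmatched requests of block $j$, or $1$ if there are none. Differentiating the Poisson means compares a new global item with a new local one:
$$
\frac{f'(\rho)}{Jm}=\sum_kq_k\,\mathbb E\int_0^\infty\Big[\frac1J\sum_jA_j^k-\Big(\frac1J\sum_jA_j\Big)^k\Big]\frac{e^{-\sigma}}\sigma\,d\sigma+O(1/n).
$$
The bracket is nonnegative by Jensen's inequality. Hence $f(1)\ge f(0)-O(J)$.

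At $\rho=0$ the blocks are separate auctions. At $\rho=1$, given the item degrees, the law is invariant under all permutations of the places. Given also the set of matched requests, the matching is therefore a uniform injection of that set into the places. At both endpoints, the expected number of requests and places that must be added or removed to recover the original ensemble is $O(\delta)+o_n(1)$ per bidder. By (P2), letting $J\to\infty$ gives
$$
\liminf_{N\to\infty}\frac{\mathbb EF_N\big(\frac{p_1+p_2}2\big)}N\ge\frac{\mathbb EF_n(p_1)+\mathbb EF_n(p_2)}{2n}-O(\delta)-o_n(1).
$$

Let $n\to\infty$ and then $\delta\to0$. Taking $p_1=p_2$ shows that the means converge, and the general case gives (2). Convergence in probability follows from (P1). For $W$, multiply the scores by $\beta$, divide by $\beta$, and let $\beta\to\infty$. ∎

Write $\phi[g]$ and $w[g]$ for these limits when $g$ is a random variable defined jointly with $\ell$. By (2), a coherent perturbation of the scores, averaged over its two signs, gains no more than independent noise. The gain from noise can be bounded one bidder at a time.

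**Lemma 2.** *For integrable $g$ and $h$,*
$$
\phi[g+h]+\phi[g-h]-2\phi[g]\le2\,\mathbb E\ln\cosh h. \tag{4}
$$
*If $\ell$ and $h$ are functions of a discrete type $\tau$, then*
$$
w[g+h]+w[g-h]-2w[g]\le\sum_\tau\mathbb P(\tau)\sup_{a\in\mathbb R}\mathbb E\big[(|h|-|g-a|)_+\mid\tau\big]. \tag{5}
$$

*Proof.* Draw the bidders independently from their limiting law, and let $\xi_i$ be independent fair signs. By Lemma 1, $\phi[g+h]+\phi[g-h]\le2\phi[g+\xi h]$, and likewise for $w$.

Averaging $Z$ over the signs replaces each weight $e^{g_i+\xi_ih_i}$ by $e^{g_i}\cosh h_i$. Jensen's inequality gives
$$
\mathbb E_\xi F(g+\xi h)\le F(g)+\sum_i\ln\cosh h_i,
$$
which proves (4).

For (5), switch on the terms $\xi_ih_i$ one at a time. Condition on the types, the matching and all other scores. As a function of bidder $i$'s score $y$, the optimum is either constant or a constant plus $(y-a)_+$, where $a$ does not depend on $g_i$. Now use
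$$
\mathbb E_\xi(g+\xi h-a)_+-(g-a)_+=\tfrac12(|h|-|g-a|)_+
$$
and sum over the bidders. ∎

The threshold $a$ is the one used in the isolation lemma [16]. Deducing differentiability from convexity and an opposite second-order bound is familiar from the Parisi formula [17].

**Solution for typical cases —** Give bidder $i$ a mark $y_i\in\mathbb R^d$, and let $Y(x)=N^{-1}\sum_iy_ix_i$ be the outcome of an allocation. Put $\phi(\theta)=\phi[\theta\cdot y]$, and define
$$
\mathcal K=\{u:\ \theta\cdot u\le w[\theta\cdot y]\ \text{ for all }\theta\},\qquad s(u)=\inf_\theta\,[\phi(\theta)-\theta\cdot u].
$$

**Theorem 1 (convexity).**

*(a) The set of outcomes $Y(x)$ converges in probability, in Hausdorff distance, to the compact convex set $\mathcal K$.*

*(b) The function $\phi$ is continuously differentiable on $\mathbb R^d$. Under the Gibbs measure with scores $\theta\cdot y_i$, the outcome concentrates at $\nabla\phi(\theta)$. Every point of the relative interior of $\mathcal K$ arises in this way.*

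*(c) For $u\in\mathcal K$, $\eta>0$ and all sufficiently small $\varepsilon>0$, w.h.p.*
$$
\Big|\frac1N\ln\#\{x:|Y(x)-u|<\varepsilon\}-s(u)\Big|<\eta .
$$

*Proof.* The function $\phi$ is convex. By (4) and dominated convergence, its symmetric second difference at step $\varepsilon$ is $o(\varepsilon)$ in every direction. It is therefore continuously differentiable.

The rest follows the Gärtner–Ellis argument [18]. Put $u=\nabla\phi(\theta)$. For a unit vector $h$ and $\kappa>0$, the Gibbs probability that $h\cdot(Y-u)\ge\varepsilon$ is at most
$$
\exp\{F(\theta+\kappa h)-F(\theta)-N\kappa(h\cdot u+\varepsilon)\}.
$$
For small fixed $\kappa$, this is w.h.p. exponentially small. This proves concentration.

The function $\theta\mapsto w[\theta\cdot y]$ is finite and sublinear, so it is the support function of the compact convex set $\mathcal K$. Since $w\le\phi\le w+\ln2$, the function $s$ is finite on $\mathcal K$ and equals $-\infty$ elsewhere. At a relative interior point $u$, the convex conjugate $-s$ of $\phi$ has a subgradient $\theta$. Then $u=\nabla\phi(\theta)$ and $s(u)=\phi(\theta)-\theta\cdot u$. This proves (b).

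At such a point, concentration supplies at least $\exp\{N(s(u)-|\theta|\varepsilon-o(1))\}$ allocations within $\varepsilon$ of $u$. A boundary point can be approached along a segment from the relative interior, and concavity of $s$ carries the lower bound in (c) over to it. Conversely, for every $\theta$ the count is at most $\exp\{F(\theta)-N\theta\cdot u+N|\theta|\varepsilon\}$. This proves (c).

Applying (b) to a finite net shows that w.h.p. every point of $\mathcal K$ is within $\varepsilon$ of an outcome. Finitely many of the inequalities defining $\mathcal K$, slightly relaxed, confine a point to the $\varepsilon$-neighbourhood of $\mathcal K$. By Lemma 1, w.h.p. all outcomes satisfy them. This proves (a). ∎

In particular, the lattice gas has no first-order transition at finite $\beta$ and $\mu$. At zero temperature the answer depends on the prices.

Ignore bidders with empty bundles, and divide the others into $d$ groups. Let $\mathbf N_s$ list the numbers of winners in the groups, and let $\mathcal K$ be the limit set of $(R,\mathbf N_s)/N$. The *frontier* is the concave function
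$$
r(n)=\max\{r:(r,n)\in\mathcal K\}.
$$
It is the best limiting revenue at quotas $n$, even for lotteries that meet the quotas only in expectation.

A bonus $t_j$ for each winner in group $j$ gives the value
$$
w(t)=\lim_{N\to\infty}\frac1N\max_x(R+t\cdot\mathbf N_s)=\max_n\,[r(n)+t\cdot n].
$$
For $d=1$, the bonus is $t=\mu/\beta$. The one-sided derivatives $n_\pm(t)$ of $w$ then form the tuning curve of [2]. In terms of the limiting law of the bidders, set
$$
Q(\varepsilon)=\sum_{\ell\ge1}\sum_{j=1}^d\sup_a\,\mathbb P(\text{size }\ell,\ \text{group }j,\ |\nu-a|<\varepsilon).
$$

**Theorem 2 (tuning).**

*(a) If the offers have no atoms, $w$ is continuously differentiable. For every $n$ in the interior of the domain of $r$, there is then a deterministic $t\in\mathbb R^d$ such that all allocations maximizing $R+t\cdot\mathbf N_s$ up to $o(N)$ satisfy $(R,\mathbf N_s)/N\to(r(n),n)$ in probability.*

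*(b) For $d=1$ and any law of the offers, $n_+(t+\varepsilon)-n_-(t)\le2Q(\varepsilon)$.*

*(c) In the Poisson ensemble with $d=1$, the tuning curve is continuous on all of $\mathbb R$ if and only if the offers have no atoms.*

*Proof.* For $\|h\|_\infty\le\varepsilon$, inequality (5) gives
$$
w(t+h)+w(t-h)-2w(t)\le\varepsilon Q(\varepsilon). \tag{6}
$$
Without atoms, $Q(\varepsilon)\to0$ by dominated convergence, so the convex function $w$ is continuously differentiable. Let $-t$ be a supergradient of $r$ at $n$. Then $n=\nabla w(t)$, and $(r(n),n)$ is the only maximizer over $\mathcal K$ in the direction $(1,t)$. Theorem 1(a) gives (a).

For $d=1$, the second difference with centre $t+\varepsilon/2$ and step $\varepsilon$ is at least $\frac\varepsilon2[n_+(t+\varepsilon)-n_-(t)]$. With (6), this gives (b).

For (c), suppose that $(\ell,\nu)$ has an atom at $(\ell_0,a)$ with $\ell_0\ge1$. A fraction $e^{-\lambda\ell_0}$ of these bidders conflict with nobody, and each contributes $(a+t)_+$ to the optimum. The rest of the auction contributes a convex function of $t$. So $w$ has a kink at $-a$. ∎

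Part (a) resembles the rounding of first-order transitions by disorder in low dimension [19], although here there are no small interfaces.

The number of objectives can also grow almost exponentially. A lottery is represented by its vector $\bar x$ of winning probabilities, and it may depend on the whole auction.

**Theorem 3 (lotteries are unnecessary).** *Let $\mathcal C\subset[-1,1]^N$ be a set of $e^{o(N)}$ vectors, fixed before the matching is drawn, and let $\varepsilon>0$. W.h.p., for every lottery $\bar x$ there is an allocation $x$ such that*
$$
|c\cdot x-c\cdot\bar x|\le\varepsilon N\qquad\text{for all }c\in\mathcal C .
$$
*Given $\bar x$, a randomized algorithm w.h.p. finds such an $x$. It uses a number of exact single-objective winner determinations that is bounded independently of $N$, and a number of other operations polynomial in $N$ and $|\mathcal C|$.*

*Proof.* We take $\varepsilon<1$ and obtain error $5\varepsilon N$. Choose $L$ so that at most $\varepsilon N$ bidders have size above $L$. Set their entries in every $c$ to zero, and round all other entries towards zero to multiples of $\varepsilon$. This costs at most $2\varepsilon N$.

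*Step 1: reduction to boundedly many groups.* This is the weak regularity argument of Frieze and Kannan [20]. For a partition $\mathcal P$ of the bidders, let $x_{\mathcal P}$ be the vector obtained by averaging $x$ within classes. Start with one class for each size up to $L$, and one for all larger sizes.

If some $c$ has $|c\cdot(\bar x-\bar x_{\mathcal P})|>\varepsilon N$, refine $\mathcal P$ to $\mathcal P'$ using the level sets of $c$. Then $c\cdot\bar x=c\cdot\bar x_{\mathcal P'}$. Orthogonality and Cauchy–Schwarz give
$$
|\bar x_{\mathcal P'}|^2-|\bar x_{\mathcal P}|^2=|\bar x_{\mathcal P'}-\bar x_{\mathcal P}|^2>\varepsilon^2N .
$$
After at most $\varepsilon^{-2}$ refinements, therefore,
$$
|c\cdot(\bar x-\bar x_{\mathcal P})|\le\varepsilon N\qquad\text{for all }c\in\mathcal C. \tag{7}
$$
Whatever $\bar x$ is, the final partition belongs to a family $\Pi$ of at most $(|\mathcal C|+1)^{\varepsilon^{-2}}=e^{o(N)}$ partitions that does not depend on the matching. Allowing empty classes, each has $d=d(\varepsilon,L)$ classes.

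*Step 2: matching the class totals.* Put $\delta=\varepsilon/(4\sqrt d)$, and fix a finite $\delta$-net $T$ of the ball $|t|\le2/\delta$ in $\mathbb R^d$. Draw independent uniform $U_i\in[0,1]$. Let $X=X(\mathcal P,t)$ be the almost surely unique optimal allocation when bidder $i$ in class $j$ has score $U_i+t_j$.

We claim that, except with probability exponentially small in $N$ uniformly in $\mathcal P$, every lottery $\bar x$ has some $t\in T$ with
$$
\|X_{\mathcal P}-\bar x_{\mathcal P}\|_1\le\varepsilon N. \tag{8}
$$
Otherwise there would be a sequence of partitions with failure probability $e^{-o(N)}$. Along a subsequence, the joint law of size and class converges. It thus suffices to prove an exponential bound along such a sequence.

Let $w_N(t)$ be the optimum divided by $N$, and let $w(t)$ be its limit. The $U_i$ have density at most one, so (5) gives $w(t+h)+w(t-h)-2w(t)\le|h|^2$. Hence the convex function $w$ has a $1$-Lipschitz gradient. Both $w_N$ and $w$ are $1$-Lipschitz. By Lemma 1, (P1) and a finite net, except with exponentially small probability,
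$$
|w_N(t)-w(t)|\le\delta^2/4\qquad\text{for all }|t|\le2/\delta+1.
$$

Assume this event. Let $n(x)$ be the vector of class totals divided by $N$, and put $\bar n=n(\bar x)$. Since $U_i\ge0$, we have $t\cdot\bar n\le w_N(t)$. The function
$$
w(t)-t\cdot\bar n+\tfrac12\delta^2|t|^2
$$
is thus at most $1$ at the origin and greater than $1$ on the sphere $|t|=2/\delta$. It has an interior minimizer $t^*$, where $|\nabla w(t^*)-\bar n|\le2\delta$. Choose $t\in T$ within $\delta$ of $t^*$.

The vector $n(X)$ is a subgradient of $w_N$ at $t$. For $|h|=\delta$,
$$
h\cdot n(X)\le w_N(t+h)-w_N(t)\le h\cdot\nabla w(t)+\delta^2 .
$$
So $|n(X)-\nabla w(t)|\le\delta$, and $|n(X)-\bar n|\le4\delta$. This gives (8). By a union bound, w.h.p. the claim holds for all $\mathcal P\in\Pi$ at once.

*Step 3: symmetry within classes.* Fix $\mathcal P$ and $t$. The joint law of the matching and the $U_i$ is invariant under permutations within the classes of sizes at most $L$. Given the class totals, the winners of $X$ in those classes are therefore independent uniform subsets. Every $c$ vanishes on the remaining class. Hoeffding's bound for sampling without replacement [21] gives
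$$
\mathbb P\big(|c\cdot(X-X_{\mathcal P})|>\varepsilon N\big)\le2e^{-\varepsilon^2N/2}.
$$
There are $e^{o(N)}$ triples $(\mathcal P,t,c)$, so w.h.p. none of these events occurs. With (7) and (8), this gives $|c\cdot(X-\bar x)|\le3\varepsilon N$ for every rounded $c$.

The algorithm computes $\mathcal P$, solves the $|T|$ auctions, and returns the allocation whose class totals are closest to those of $\bar x$. ∎

For example, divide the bidders in advance into $o(N)$ groups, and take all sign vectors that are constant on groups. Then a single allocation reproduces any lottery's expected numbers of winners in the groups, with total error $o(N)$.

The bound $e^{o(N)}$ is sharp in the Poisson ensemble. For $0<a<1$, take all sign vectors supported on a fixed set of $\lfloor aN\rfloor$ bidders. These objectives measure $\ell^1$ distance on that set. A positive fraction of its members conflict with nobody. The lottery that serves all or none of those members with equal probability is at distance of order $N$ from every allocation.

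*(i) Constant prices —* Discard empty bids and take $R=N_s$. Let $H$ be the binary entropy. Then the entropy of Theorem 1 satisfies a stronger property: **$s(n)-H(n)$ is concave** on $(0,1)$.

To prove this, give each loser weight $a>0$ and each winner weight $b>0$. The free energy is $\Phi(a,b)=\ln a+\phi(\ln(b/a))$. Let each bidder choose between two such pairs by a fair coin. By (2), the resulting free energy is at least the average of the two values of $\Phi$. By Jensen's inequality, as in Lemma 2, it is at most the value at the midpoint. So the continuous function $\Phi$ is concave. A change of variables in the definition of $s$ gives
$$
s(n)-H(n)=\inf_{a,b>0}\big[\Phi((1-n)a,\,nb)-(1-n)\ln a-n\ln b\big],
$$
which is an infimum of concave functions of $n$.

This is the exponential-scale form of ultra-log-concavity, which is known exactly for matchings [5] and matroids [22]. Taking all $k_a=2$ gives it for independent sets in random graphs with prescribed degrees.

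*(ii) Linear prices —* Let $\nu_i=\ell_i$. This is the case in which [2] proposed continuous tuning.

**Theorem 4 (staircase).** *In the Poisson ensemble with linear prices, for all $\alpha,z>0$ and all integers $a\ge0$, $b\ge1$,*
$$
n_+(a/b)-n_-(a/b)\ge b\,\gamma_{ab}>0,\qquad
\gamma_{ab}=\frac{e^{-z}(ze^{-\lambda})^{a+b+1}(\lambda e^{-z})^{b+1}}{a!\,(b+1)!}.
$$
*If $z^2\le\alpha$, the tuning curve increases only by jumps, all at rational points.*

*Proof.* Consider a connected component in which one bidder wants $a+b+1$ items, and $b+1$ other bidders each want a different single one of them. Such components number $\gamma_{ab}N+o(N)$ w.h.p., by the usual first and second moment count. For $t>-1$, each contributes
$$
\max\{a+b+1+t,\ (b+1)(1+t)\}
$$
to the optimum. The slope of this function rises by $b$ at $t=a/b$. The other components contribute a convex function, which cannot cancel the kink.

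If $z\lambda=z^2/\alpha\le1$, the component of a typical bidder converges to an almost surely finite branching tree. Bundle sizes are uniformly integrable. Hence $w(t)$ is the sum, over finite trees, of their density times their optimum. Each such optimum is a maximum of finitely many lines with integer coefficients. The measure $w''$ is therefore carried by the rationals. ∎

The frontier thus contains a straight segment of every nonpositive rational slope. Jumps caused by finite clusters are known from random spin chains [23]. Theorem 1 adds that these segments are asymptotically filled with allocations, even when replica symmetry is broken.

Theorem 2 shows how to reach them. Replace each offer by $\ell_i+\eta U_i$, with independent uniform $U_i\in[0,1]$. The offers become atomless and the frontier does not decrease. For every interior $n$, an ordinary auction with a suitable real bonus then has $nN+o(N)$ winners and true revenue at least $(r(n)-\eta)N-o(N)$. Arbitrarily weak price noise therefore repairs the proposal of [2].

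*(iii) Other ensembles —* Items may come in finitely many kinds, each satisfying the assumptions above, with requests matched within their kind. Theorems 1, 2(a,b) and 3 remain valid. In Lemma 1 one defines $m$, $q_k$ and $A_j$ for each kind and sums the derivative over kinds. Elsewhere, a size becomes a vector of request counts. Offers and objectives can then depend on the kinds of items requested.

The independence of the objectives from the matching cannot be dropped. Take a $D$-regular bipartite graph with second singular value at most $\delta D$. Let its vertices be bidders and its edges be items. A lottery serves each side at rate $1/2$. An allocation serving fractions $u$ and $v$ of the two sides has $uv\le\delta^2$, by the expander mixing lemma. For large $D$ one can have $\delta<1/2$, and convexity then fails with just two objectives.

In summary, randomness of the conflicts makes the trade-offs in a large sparse auction convex, and reduces their resolution to ordinary winner determination. The proofs give neither a rate of convergence nor a closed form for the frontier, and they do not make winner determination itself efficient. For linear prices with $z^2>\alpha$, they leave open whether irrational jumps occur, and whether replica symmetry breaking adds a continuous part to the staircase.

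---

[1] P. Cramton, Y. Shoham and R. Steinberg (eds.), *Combinatorial Auctions* (MIT Press, 2006).

[2] T. Galla, M. Leone, M. Marsili, M. Sellitto, M. Weigt and R. Zecchina, Phys. Rev. Lett. **97**, 128701 (2006); arXiv:cond-mat/0605623.

[3] J. Barré and B. Gonçalves, Physica A **386**, 212 (2007).

[4] R. M. Starr, Econometrica **37**, 25 (1969).

[5] O. J. Heilmann and E. H. Lieb, Commun. Math. Phys. **25**, 190 (1972).

[6] C. Chekuri, J. Vondrák and R. Zenklusen, *Multi-budgeted matchings and matroid intersection via dependent rounding*, Proc. SODA (2011).

[7] T. Nguyen, A. Peivandi and R. Vohra, J. Econ. Theory **165**, 209 (2016).

[8] D. Gamarnik, T. Nowicki and G. Swirszcz, Random Struct. Algorithms **28**, 76 (2006).

[9] C. Lucibello and F. Ricci-Tersenghi, arXiv:1311.3254.

[10] F. Guerra and F. L. Toninelli, Commun. Math. Phys. **230**, 71 (2002); S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003).

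[11] M. Bayati, D. Gamarnik and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[12] J. Salez, Combin. Probab. Comput. **25**, 436 (2016).

[13] B. Huang, *Convergence of maximum bisection ratio of sparse random graphs*, Electron. Commun. Probab. **23** (2018); see also P. M. Aronow and P. Lopatto, arXiv:2609.19057.

[14] A. Coja-Oghlan and W. Perkins, Commun. Math. Phys. **372**, 441 (2019).

[15] D. Panchenko, arXiv:2610.39545; OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026).

[16] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Combinatorica **7**, 105 (1987).

[17] D. Panchenko, Electron. Commun. Probab. **13**, 241 (2008).

[18] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).

[19] M. Aizenman and J. Wehr, Commun. Math. Phys. **130**, 489 (1990).

[20] A. Frieze and R. Kannan, Combinatorica **19**, 175 (1999).

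[21] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963).

[22] P. Brändén and J. Huh, Ann. of Math. **192**, 821 (2020); N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, arXiv:1811.01600.

[23] B. Derrida, J. Vannimenus and Y. Pomeau, J. Phys. C **11**, 4749 (1978).
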